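# Finding Traffic Equilibria in Directed Planar Networks in Nearly Linear Time for the Stable Dynamics Model and the Beckmann Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to find a traffic equilibrium in a planar road network with many origin–destination pairs. For the stable dynamics model and the Beckmann model we give a randomized method that returns link flows and travel times with relative duality gap $\varepsilon$ in time $N\cdot\mathrm{poly}(\varepsilon^{-1}\log N)$. Here $N$ is the total number of vertices, links and origin–destination pairs, and the network may be any planar digraph. In particular, minimum-cost and concurrent multicommodity flows in planar digraphs have a nearly linear-time approximation scheme for any number of commodities. The main step uses planarity to force a few single-commodity flows to cross each other. Their paths can then be reconnected, so that each driver reaches the correct destination at almost no extra length.

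## 1 Introduction

In the Beckmann model (Beckmann et al., 1956) the travel time on a link grows with the flow on it. In the stable dynamics model (Nesterov and de Palma, 2003) each link has a hard capacity, and its travel time exceeds the free flow time only when it is saturated. In both models an equilibrium is a primal-dual solution of a directed multicommodity flow problem.

Kubentayeva and Gasnikov (2020) apply universal gradient methods to the two dual problems. They obtain an absolute duality gap $\varepsilon$ in $O(1/\varepsilon^2)$ iterations, with a constant that depends on the network and the demand. Each iteration is an all-or-nothing assignment, which sends every demand along a shortest path. They point out that this is the expensive step, and that on a planar network with vertex set $V$ and origin set $O$ it takes $O(|O||V|\log|V|)$ time. So even one iteration takes quadratic time if trips may start anywhere.

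Faster shortest paths alone do not remove the difficulty. Take one unit of demand and $r$ parallel links of capacity $1/r$. An average of $s$ all-or-nothing assignments puts at least $1/s$ on some link, so about $r$ iterations are needed.

The general approximation schemes for multicommodity flows are also quadratic in this regime. Those of Garg and Könemann (2007), Karakostas (2008) and Madry (2010) have running time bounds of order at least $|V||E|$. Chen et al. (2025) take $k|E|^{1+o(1)}/\varepsilon$ time for $k$ commodities. Kolmogorov (2026) solves maximum multicommodity flow in planar graphs in time $k|E|/\varepsilon^2$, up to logarithms. Haeupler et al. (2024) avoid the product $k|E|$, but for undirected graphs and with a constant approximation factor. The fast dynamic distance oracle of Filtser et al. (2024) for planar graphs is also undirected. Traffic networks are directed: there are one-way streets, and the two directions of a road are congested differently.

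We show that on a planar digraph the entire equilibrium can be approximated in nearly the time needed to read the input. The **main contributions** are the following.

- We find approximate equilibrium flows and times in both models in time $N\cdot\mathrm{poly}(\varepsilon^{-1}\log N)$ (Theorems 3.7 and 3.8). The numbers of links and of origin–destination pairs are added, not multiplied.
- We prove that in a planar digraph a few single-commodity flows produce either a cheap fractional cut or a *junction*: two families of paths of low congestion such that almost every path of the first meets almost every path of the second.
- We reduce routing between arbitrarily many pairs to this alternative, while losing only a factor $1+\varepsilon$ in length.

Several ingredients are borrowed. We use the directed path separators of Thorup (2004) and the cut-matching game of Khandekar et al. (2009). The fact that well-connected flows in the plane must cross often is used by Kolman and Matoušek (2004). Lemma 3.2 is an algorithmic case of an argument of Fox et al. (2024), based on dependent random choice. Routing through a random intermediate vertex goes back to Valiant and Brebner (1981). The outer loop is the packing-covering method of Young (2001), and it removes congestion in the same way as the flow boosting of Haeupler et al. (2024).

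Section 2 defines the problems. Section 3 describes the method and states its guarantees. Section 4 discusses its limits. All proofs are in the Appendix.

## 2 Problem statement

The network is a directed graph $G=(V,E)$ whose underlying graph is planar. Parallel links are allowed. Link $e$ has free flow time $\bar t_e>0$ and capacity $\bar f_e>0$. A pair $w\in OD$ has origin $w^-$, destination $w^+\ne w^-$, demand $d_w>0$, and a nonempty set $P_w$ of simple paths. Let $\Theta$ be the link–path incidence matrix, and let $T_w(t)$ be the length of a shortest path in $P_w$ under link times $t$. We write $d(W)=\sum_{w\in W}d_w$ and $|\lambda|=\sum_w\lambda_w$.

Listing the routes of all pairs can take quadratic space, so the method outputs a vector of link flows. We say that $f\in\mathbb R_+^E$ **carries** $\lambda\in\mathbb R_+^{OD}$ if
$$f\ge\Theta x\quad\text{for some }x\ge0\text{ with }\sum_{p\in P_w}x_p=\lambda_w\text{ for all }w.$$
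This relation is preserved by sums, by positive scaling, and by decreasing $\lambda$. Both primal objectives below are increasing, so allowing $f\ge\Theta x$ in place of $f=\Theta x$ does not change their optimal solutions.

**Beckmann model.** The travel time is $\tau_e(f_e)=\bar t_e\bigl(1+\rho(f_e/\bar f_e)^q\bigr)$, where $\rho,q>0$ are fixed constants. Put $\sigma_e(f_e)=\int_0^{f_e}\tau_e$ and $\sigma_e^*(t_e)=\sup_{s\ge0}\{t_es-\sigma_e(s)\}$. The primal and dual objectives are
$$\Psi(f)=\sum_e\sigma_e(f_e),\qquad Q(t)=-\sum_wd_wT_w(t)+\sum_e\sigma_e^*(t_e).$$
They are minimized over $f$ carrying $d$ and over $t\ge\bar t$, respectively.

**Stable dynamics model.** The objectives are
$$\Psi(f)=\langle\bar t,f\rangle,\qquad Q(t)=-\sum_wd_wT_w(t)+\langle t-\bar t,\bar f\rangle,$$
and the primal problem has the additional constraint $f\le\bar f$. The duality gap equals
$$\Psi(f)+Q(t)=\Bigl(\langle t,f\rangle-\sum_wd_wT_w(t)\Bigr)+\langle t-\bar t,\bar f-f\rangle .$$
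The first term measures time spent in excess of shortest routes. The second measures queueing on unsaturated links.

In both models the gap is nonnegative at feasible points and is zero at an equilibrium. If $f\ge\Theta x$ as above, then $(\Theta x,t)$ has a gap no larger than that of $(f,t)$. Moreover, $\langle\bar t,f-\Theta x\rangle$ is at most the gap of $(f,t)$.

**Conventions.** Put $N=|V|+|E|+|OD|$. All of $\bar t_e,\bar f_e,d_w$ lie between $N^{-O(1)}$ and $N^{O(1)}$. We take $1/N\le\varepsilon\le1$; for smaller $\varepsilon$, replace $N$ by $\lceil1/\varepsilon\rceil$. Operations on real numbers have unit cost.

A quantity is **moderate** if it is at most $(\varepsilon^{-1}\log N)^{O(1)}$, and $\tilde O$ hides moderate factors. The auxiliary parameters $\delta,\gamma,\zeta,\xi,\eta$ lie in $(0,1/24]$ and have moderate reciprocals. Each algorithmic statement holds with probability at least $1-N^{-C}$, for any prescribed constant $C$.

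The size $|H|$ of a subproblem on a graph $H$ counts its vertices, links, and pairs or tokens. Two paths **meet** if they share a vertex. The **load** of a distribution on paths is its expected link incidence vector.

## 3 Numerical method

The outer loop sets lengths on the links. It then needs either a noticeable part of the demand routed on short paths, or a cheap increase of lengths that makes almost all pairs distant. Sections 3.1–3.4 construct this subroutine.

### 3.1 Hub covers

We first cover all short walks by regions of small overlap.

**Lemma 3.1.** *Let $H$ be a planar digraph with lengths $\ell\ge0$. In time $\tilde O(|H|)$ one can compute a family of hubs. A hub $c$ has a center $m_c\in V(H)$, a region $U_c\subseteq V(H)$, and labels $\alpha_c(v),\beta_c(v)$. Each label is either $\infty$ or a multiple of $\delta/6$ in $[0,3]$, and the labels are $\infty$ outside $U_c$. The following hold.*

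1. *$\alpha_c(v)\ge\operatorname{dist}(v,m_c)$ and $\beta_c(v)\ge\operatorname{dist}(m_c,v)$.*
2. *Every walk $p$ from $v$ to $v'$ with $\ell(p)\le2$ lies in a region $U_c$ for which $\alpha_c(v)+\beta_c(v')\le\ell(p)+\delta$.*
3. *Every vertex lies in at most $\Delta=O(\delta^{-1}\log^3N)$ regions.*

Hubs ignore capacities, so we do not route traffic through their centers. They serve only to group the pairs.

### 3.2 Junctions

The next lemma turns frequent intersections into almost complete ones.

**Lemma 3.2.** *Let $(\Omega,\mathsf m)$ be a finite probability space. To each element assign a path, possibly empty, of a fixed planar graph. Suppose two independent elements meet with probability at least $p_0$, where $1/p_0$ is moderate. A query lists all elements that meet a given element. Using a moderate number of queries and $\tilde O(|\Omega|)$ further time, one can find $A,B\subseteq\Omega$ with*
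$$\mathsf m(A),\ \mathsf m(B)\ge\theta:=10^{-10}\xi^{33}p_0^3$$
*such that each element of $A$ meets all but a $3\xi$ fraction of $B$.*

To obtain frequent intersections, we choose a sequence of single-commodity flows whose paths together connect their sources like an expander.

**Lemma 3.3.** *There is a moderate $M=M(\delta,\zeta,N)$ with the following property. Let $H$ be a planar digraph with lengths $\ell\ge0$ and capacities $u$ between $N^{-O(1)}$ and $N^{O(1)}$. Let $\mu$ be a probability distribution on tokens placed at vertices, let $\nu$ be a probability distribution on vertices, and let $0\le a\le7/4$. In time $\tilde O(|H|)$ one can find one of two objects.*

*A **cut** consists of $z\ge0$ with $\langle z,u\rangle\le2$ and sets $S\subseteq\operatorname{supp}\mu$, $S'\subseteq\operatorname{supp}\nu$. They satisfy $\mu(S),\nu(S')\ge1/M$, and every path from $S$ to $S'$ has $(\ell+z)$-length at least $a+\delta$.*

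*A **junction** consists of a distribution on entry paths, each starting at a token, and a distribution on exit paths, such that:*

1. *the starting token of an entry path has law at most $M\mu$, the last vertex of an exit path has law at most $M\nu$, and both distributions have load at most $Mu$;*
2. *every entry path meets a random exit path with probability at least $1-\zeta$;*
3. *$\ell(p)+\ell(p')\le a+4\delta$ for every entry path $p$ and exit path $p'$.*

*The ends and probabilities of these paths are listed, and the load of any reweighting of them can be computed in time $\tilde O(|H|)$.*

### 3.3 Thinning

A junction placed directly between origins and destinations may serve none of the given pairs. Indeed, there are planar digraphs in which origin $i$ reaches destination $j$ exactly when $i\ne j$ (Kelly, 1981). We therefore use two junctions that share intermediate vertices.

For a set $W$ of pairs and given lengths, define the **ply** of a vertex by
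$$\operatorname{ply}_h(v)=d\bigl(\{w\in W:\operatorname{dist}(w^-,v)+\operatorname{dist}(v,w^+)\le h\}\bigr).$$
This is the demand that could pass through $v$ on a walk of length at most $h$. Vertices of large ply will be the intermediate vertices.

Given a hub cover, a **box** is specified by two hubs $c,c'$ and four label values $k_1,\dots,k_4$ with sum at most $h+2\delta$. It contains the pairs $w$ with $\alpha_c(w^-)=k_1$ and $\beta_{c'}(w^+)=k_4$. It contains the vertices $v$ with $\beta_c(v)=k_2$ and $\alpha_{c'}(v)=k_3$. For all such $w$ and $v$,
$$\operatorname{dist}(w^-,v)\le a_1:=k_1+k_2,\qquad\operatorname{dist}(v,w^+)\le a_2:=k_3+k_4.\tag{1}$$
Each pair and each vertex lies in at most $\Delta_1=(19\Delta/\delta)^2$ boxes. A box is **heavy** if its pairs have total demand at least $\gamma d(W)/\Delta_1$.

Put $M_2=M(\delta,\delta,N)$ and $M_1=M(\delta,\delta/M_2,N)$. The moderate number $K$ below is fixed in the proof.

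> **Algorithm 1: thinning.** Input: a subnetwork $H$, lengths $\ell$, pairs $W$, and $h,\gamma$.
>
> 1. Set $z:=0$, $Z:=V(H)$ and $u:=K\bar f/d(W)$.
> 2. Compute a hub cover and its boxes for the lengths $\ell+z$. Delete from $Z$ all vertices that lie in no heavy box. If $Z=\emptyset$, return $z$.
> 3. Choose a heavy box with the most vertices in $Z$. Let $W'$ be its pairs and $Z'$ its vertices in $Z$. Let $\mu=d/d(W')$ on $W'$, and let $\nu$ be uniform on $Z'$.
> 4. Apply Lemma 3.3 with lengths $\ell+z$ to $\mu,\nu,a_1$ and $\zeta=\delta/M_2$, placing token $w$ at $w^-$. If it gives a junction, denote its start and end laws by $\mu_1,\nu_1$.
> 5. In that case, apply Lemma 3.3 in the reversed graph to $\mu_1,\nu_1,a_2$ and $\zeta=\delta$, placing token $w$ at $w^+$.
> 6. If either call gives a cut, add its lengths to $z$ and go to step 2. Otherwise combine the two junctions into a flow, as in Section 5.3, and return it.

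**Lemma 3.4.** *Let $h\le3/2$. There is a moderate $\kappa$ such that Algorithm 1 returns, in time $\tilde O(|H|)$, either*

- *a vector $f$ carrying some $\lambda\le d$ supported on $W$, with $f\le\kappa\bar f$, $|\lambda|\ge d(W)/\kappa$ and $\langle\ell,f\rangle\le(h+15\delta)|\lambda|$; or*
- *a vector $z\ge0$ with $\langle z,\bar f\rangle\le\gamma d(W)$ such that, under $\ell+z$, every vertex of $H$ has $\operatorname{ply}_h(v)\le\gamma d(W)$.*

### 3.4 A flow or a cut

The demand served by a hub is at most the ply of its center. Thinning all regions therefore halves the maximum ply. Once that maximum is below the smallest demand, no short route is left.

Let $I$ be the least integer with $2^{-I}d(W)<\min_{w\in W}d_w$. Put $\delta=\eta/(I+15)$, $\gamma=\eta/(\Delta I)$ and $h_i=1+(I-i)\delta$.

> **Algorithm 2: flow or cut.** Input: lengths $y$, pairs $W$, and $\eta$.
>
> Set $z:=0$ and $W_0:=\emptyset$. For $i=1,\dots,I$:
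>
> 1. Compute a hub cover of $G$ for $y+z$. Put $W_c:=\{w\in W\setminus W_0:\alpha_c(w^-)+\beta_c(w^+)\le h_{i-1}\}$.
> 2. For every nonempty $W_c$, run Algorithm 1 on $G[U_c]$, $y+z$, $W_c$, $h_i$, $\gamma$. Let $W^*$ be the union of the sets $W_c$ whose runs return flows.
> 3. If $d(W^*)>\eta d(W)/I$, return the sum of those flows divided by $\Delta$.
> 4. Otherwise add $W^*$ to $W_0$, and add the lengths returned by the other runs to $z$.
>
> Return $z$ and $W_0$.

**Lemma 3.5.** *There is a moderate $\kappa$ such that Algorithm 2 returns, in time $\tilde O(N)$, either*

- *a vector $f$ carrying some $\lambda\le d$ supported on $W$, with $f\le\kappa\bar f$, $|\lambda|\ge d(W)/\kappa$ and $\langle y,f\rangle\le(1+\eta)|\lambda|$; or*
- *$z\ge0$ and $W_0\subseteq W$ with $\langle z,\bar f\rangle\le\eta d(W)$, $d(W_0)\le\eta d(W)$, and $T_w(y+z)>1$ for all $w\in W\setminus W_0$.*

### 3.5 Equilibria

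The last algorithm tests a budget $B$ in the stable dynamics model. Here $\kappa\ge1$ comes from Lemma 3.5.

> **Algorithm 3: budget test.** Input: $B>0$ and $\eta$.
>
> Set $F:=0$ and $\Lambda:=0$. While $L:=-\ln\sum_w\exp(-\Lambda_w/d_w)$ is below $(\ln N)/\eta$:
>
> 1. Let $(\omega_0,(\omega_e))$ be the probability vector proportional to $(\exp(\Psi(F)/B),(\exp(F_e/\bar f_e)))$. Let $(\pi_w)$ be the probability vector proportional to $(\exp(-\Lambda_w/d_w))$. Put $y_e:=(\omega_0+\eta)\bar t_e/B+\omega_e/\bar f_e$.
> 2. Ignore pairs with $\pi_w<\eta/N$. Group the others by the least integer power $h$ of $1+\eta$ with $h\ge(1+6\eta)\pi_w/d_w$. If there are $R$ groups, ignore those of $\pi$-mass below $\eta/R$.
> 3. Run Algorithm 2 on each remaining group $W_h$ with lengths $y/h$.
> 4. If some run returns $(f,\lambda)$, add $\frac{\eta^2}{2\kappa}(f,\lambda)$ to $(F,\Lambda)$ for one such run.
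> 5. Otherwise let $z^h$ be the returned lengths, and return $t:=\frac{B}{\omega_0+\eta}\bigl(y+\sum_hhz^h\bigr)$.
>
> Return $f:=F/L$.

**Lemma 3.6.** *Algorithm 3 takes time $\tilde O(N)$. It returns either $t\ge\bar t$ with $-Q(t)\ge B$, or $f$ carrying $d$ with $f\le(1+15\eta)\bar f$ and $\Psi(f)\le(1+15\eta)B$.*

**Theorem 3.7.** *Consider a feasible instance of the stable dynamics model on a planar digraph. In time $N\cdot\mathrm{poly}(\varepsilon^{-1}\log N)$ one can find $f$ carrying $d$ and $t\ge\bar t$ with*
$$f\le(1+\varepsilon)\bar f,\qquad\Psi(f)\le(1+\varepsilon)(-Q(t)).\tag{2}$$
*If the demand is also feasible for the capacities $\bar f/(1+\varepsilon)$, one can instead obtain*
$$f\le\bar f,\qquad0\le\Psi(f)+Q(t)\le\varepsilon\sum_wd_wT_w(t).\tag{3}$$
*Within the same time bound one can compute a $(1-\varepsilon)$-approximate maximum concurrent flow in any planar digraph, in the same output format.*

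**Theorem 3.8.** *For the Beckmann model on a planar digraph, in time $N\cdot\mathrm{poly}(\varepsilon^{-1}\log N)$ one can find $f$ carrying $d$ and $t\ge\bar t$ with*
$$0\le\Psi(f)+Q(t)\le\varepsilon\,\Psi(f^*),$$
*where $f^*$ is the equilibrium flow.*

## 4 Conclusion

On planar digraphs, equilibria of both models can be approximated in nearly linear time together with a dual certificate, for any number of origin–destination pairs. No relation between a link and its reverse is needed.

The result is a complexity bound. Its polynomial in $\varepsilon^{-1}\log N$ has a large degree, and we have not implemented the method. The routes are represented only implicitly. Networks with overpasses are not covered, and extending the method to them is a natural next question.

## References

Beckmann, M., McGuire, C. B., and Winsten, C. B. (1956). *Studies in the Economics of Transportation*. Yale University Press.

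Bernstein, A., Nanongkai, D., and Wulff-Nilsen, C. (2022). Negative-weight single-source shortest paths in near-linear time. *FOCS*.

Chen, L., Graur, A., and Sidford, A. (2025). Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373.

Dong, S., Gao, Y., Goranci, G., Lee, Y. T., Peng, R., Sachdeva, S., and Ye, G. (2022). Nested dissection meets IPMs: planar min-cost flow in nearly-linear time. *SODA*.

Filtser, A., Goranci, G., Patel, N., and Probst Gutenberg, M. (2024). Near-optimal $(1+\epsilon)$-approximate fully-dynamic all-pairs shortest paths in planar graphs. *FOCS*.

Fox, J., Nenadov, R., and Pham, H. T. (2024). The largest subgraph without a forbidden induced subgraph. Preprint.

Garg, N., and Könemann, J. (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.* 37.

Haeupler, B., Hershkowitz, D. E., Li, J., Roeyskoe, A., and Saranurak, T. (2024). Low-step multi-commodity flow emulators. arXiv:2406.14384.

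Karakostas, G. (2008). Faster approximation schemes for fractional multicommodity flow problems. *ACM Trans. Algorithms* 4.

Kelly, D. (1981). On the dimension of partially ordered sets. *Discrete Math.* 35.

Khandekar, R., Rao, S., and Vazirani, U. (2009). Graph partitioning using single commodity flows. *J. ACM* 56.

Kolman, P., and Matoušek, J. (2004). Crossing number, pair-crossing number, and expansion. *J. Combin. Theory B* 92.

Kolmogorov, V. (2026). Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920.

Kubentayeva, M., and Gasnikov, A. (2020). Finding equilibria in the traffic assignment problem with primal-dual gradient methods for stable dynamics model and Beckmann model. arXiv:2008.02418.

Madry, A. (2010). Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms. arXiv:1003.5907.

Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem*. Springer.

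Nesterov, Yu., and de Palma, A. (2003). Stationary dynamic solutions in congested transportation networks: summary and perspectives. *Netw. Spat. Econ.* 3.

Sleator, D. D., and Tarjan, R. E. (1983). A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26.

Thorup, M. (2004). Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM* 51.

Valiant, L. G., and Brebner, G. J. (1981). Universal schemes for parallel communication. *STOC*.

Young, N. E. (2001). Sequential and parallel algorithms for mixed packing and covering. *FOCS*.

## 5 Appendix

We use four known results.

**(F1)** Suppose a digraph becomes planar after deleting two given vertices, and has integer costs and capacities bounded by $N^{O(1)}$. Then a minimum-cost circulation can be found in expected time linear in its size, up to a factor $\mathrm{polylog}\,N$. This is the result of Dong et al. (2022) for graphs with square-root separators. Optimal dual variables follow, within the same bound, from shortest paths in the residual graph (Bernstein et al., 2022).

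**(F2)** An acyclic flow on $r$ arcs can be decomposed into at most $r$ weighted paths, stored implicitly, in $O(r\log r)$ time using dynamic trees (Sleator and Tarjan, 1983). Replaying the decomposition gives, within the same bound, the sum of a given vertex function along each path, or the link flows for given new path weights.

**(F3)** Under every continuous map from $K_5$ to the plane, two edges without a common endpoint have intersecting images (van Kampen–Flores; see Matoušek, 2003).

**(F4)** The construction in Section 3 of Thorup (2004), at scale 3 and additive accuracy $\delta'$, gives the following for a planar digraph $H$ in time $|H|\cdot\mathrm{poly}(\log|H|/\delta')$.

- There is a family of pairs $(H',\Gamma)$, where $H'$ is a subgraph and $\Gamma=(\Gamma_1,\Gamma_2,\dots)$ is a directed path in $H'$. Each vertex belongs to $H'$ for $O(\log|H|)$ pairs. Every walk of length at most 3 lies in some $H'$ and meets its $\Gamma$. (Such a walk stays in three consecutive layers of the construction, and then in one component of the recursion until it meets a separator path.)
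- Each $v\in H'$ has $O(\log|H|/\delta')$ *out-connections* $(i,s)$ with $s\ge\operatorname{dist}_{H'}(v,\Gamma_i)$. If $\operatorname{dist}_{H'}(v,\Gamma_j)\le3$, one of them *covers* $j$, meaning that $i\le j$ and $s+\ell(\Gamma[i,j])\le\operatorname{dist}_{H'}(v,\Gamma_j)+\delta'$. There are symmetric *in-connections* from $\Gamma$ to $v$.

### 5.1 Proof for hub covers

**Proof of Lemma 3.1.** Apply (F4) with $\delta'=\delta/6$. For each $(H',\Gamma)$, build a balanced binary search tree on the indices of $\Gamma$. A node with key $k$ defines a hub with center $\Gamma_k$. Its region consists of the vertices of $H'$ that have a connection with index in the subtree of that node. This gives property 3.

For $v$ in the region, let $\alpha(v)$ be the minimum of $s+\ell(\Gamma[i,k])$ over its out-connections with $i\le k$, rounded up to a multiple of $\delta'$. Define $\beta(v)$ symmetrically, and replace values above 3 by $\infty$. Property 1 is immediate.

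Let $p$ be as in property 2, lying in $H'$ and visiting $\Gamma_j$. For each vertex of $p$ up to this visit, choose an out-connection covering $j$. Let $i\le j$ be the smallest chosen index. For each vertex from this visit on, choose an in-connection covering $j$. Let $i'\ge j$ be the largest chosen index.

Take the lowest tree node whose subtree contains $[i,i']$. Its region contains $p$, and its key $k$ lies in $[i,i']$. Follow $p$ to the vertex that gave index $i$, take its connection, follow $\Gamma$ to $\Gamma_{i'}$, and return to $p$ by the connection that gave $i'$. This walk shows that
$$\operatorname{dist}_{H'}(v,\Gamma_k)+\operatorname{dist}_{H'}(\Gamma_k,v')\le\ell(p)+2\delta'.$$
Each label exceeds the corresponding distance by at most $2\delta'$. Hence $\alpha(v)+\beta(v')\le\ell(p)+\delta$. ∎

### 5.2 Proofs for junctions

**Proof of Lemma 3.2.** Let $\mathcal N(x)$ be the set of elements meeting $x$. Say that $x$ *dominates* $B$ if $\mathsf m(B\setminus\mathcal N(x))\le\xi\,\mathsf m(B)$. Call $B$ *good* if both $B$ and its set of dominators have measure at least $\theta$.

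Consider the following experiment, which is abandoned if it has to draw from a null set.

1. Draw $x_0$ from $\mathsf m$. Then draw $x_1,\dots,x_5$ independently from $\mathsf m$ conditioned on $\mathcal N(x_0)$.
2. Form $C_j=\mathcal N(x_0)\setminus\bigcup_{1\le i\le j}\mathcal N(x_i)$ for $0\le j\le4$.
3. For $1\le i<j\le5$, start with $D_{ij}=\mathcal N(x_i)\cap\mathcal N(x_j)$. Remove from it the neighborhoods of the other three among $x_1,\dots,x_5$, one at a time in a fixed order.
4. Go through the ten sets $D_{ij}$. Draw $x_{ij}$ from $\mathsf m$ conditioned on the current $D_{ij}$, and remove $\mathcal N(x_{ij})$ from all sets not yet processed.

The experiment forms a bounded number of sets, counting all intermediate ones. We show that one of them is good with probability at least $p_0\xi^{10}/256$.

Put $\chi=10^{-5}\xi^{10}p_0^3$, so that $\theta=10^{-5}\xi^{23}\chi$. Call a pair of elements *poor* if its common neighborhood has measure less than $\chi$. The expected product measure of the poor pairs inside $\mathcal N(x_0)$ is at most $\chi$. Also $\mathsf m(\mathcal N(x_0))\ge p_0/2$ with probability at least $p_0/2$. So, with probability at least $p_0/4$, this inequality holds and the poor pairs inside $\mathcal N(x_0)$ have measure at most $4\chi/p_0$. Fix such an $x_0$.

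Suppose $\mathsf m(C_j)\ge\xi^j\mathsf m(\mathcal N(x_0))$ and $C_j$ is not good. With probability at least $\xi^j-2\theta/p_0\ge\xi^j/2$, the element $x_{j+1}$ lies in $C_j$ and does not dominate it. The next set then has more than $\xi$ times the measure of $C_j$. Multiplying over $j=0,\dots,4$, we find that with probability at least $\xi^{10}/32$ either some $C_j$ is good or $x_1,\dots,x_5$ are pairwise disjoint.

We exclude three further events.

- Some pair among $x_1,\dots,x_5$ is poor. This has probability at most $160\chi/p_0^3$.
- In one of the 30 removals in step 3, the element dominates a current set that has measure at least $\theta$ and is not good. That set depends only on the other draws, so this has probability at most $60\theta/p_0$.
- In one of the 45 removals in step 4, an element drawn from a set of measure at least $\xi^{12}\chi$ dominates a set that has measure at least $\theta$ and is not good. This has probability at most $45\theta/(\xi^{12}\chi)$.

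These probabilities sum to less than $\xi^{10}/64$.

Suppose none of the three events occurs, no set is good, and $x_1,\dots,x_5$ are disjoint. Each $D_{ij}$ starts with measure at least $\chi$ and undergoes at most 12 removals, each keeping at least a $\xi$ fraction. So the experiment finishes. The ten paths $x_{ij}$ are pairwise disjoint, and $x_{ij}$ meets exactly $x_i$ and $x_j$ among $x_1,\dots,x_5$. This gives a $K_5$ minor, contradicting planarity. The claimed probability follows.

Repeat the experiment a moderate number of times. For each formed set $B$ of measure at least $\theta$, query $O(\xi^{-2}\log(N|\Omega|))$ random elements of $B$. By Hoeffding's inequality this estimates, for every element of $\Omega$, the fraction of $B$ it misses to within $\xi$. Let $A$ consist of the elements with estimate at most $2\xi$, and accept if $\mathsf m(A)\ge\theta$. Every good set is accepted, and every accepted pair $(A,B)$ is as required. ∎

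For Lemma 3.3 we need one single-commodity step.

**Lemma 5.1.** *In the setting of Lemma 3.3, given $\gamma$, one can find in time $\tilde O(|H|)$ either*

- *a cut with $\mu(S),\nu(S')\ge\gamma/2$; or*
- *an acyclic flow of value at least $1-\gamma$, with supplies at most $\mu$, deliveries at most $\nu$ and link flows at most $2u$, such that every path in its support has length at most $a+3\delta$.*

**Proof.** Delete links longer than 2. Round the other lengths up to positive multiples of $\delta/N$, and let $a'$ be $a+2\delta$ rounded up to such a multiple. Round $u$ up and $\mu,\nu$ down to multiples of a sufficiently small inverse power of $N$, so that $u$ at most doubles and each of $\mu,\nu$ loses mass at most $\gamma/2$.

Add a source and a sink. Using (F1), maximize $a'$ times the value of the flow minus its total rounded length. An optimal flow is acyclic. A path in its support extends to a source–sink path in the support, whose rounded length is at most $a'$ by optimality. So if the value is at least $1-\gamma$, we have the second outcome.

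Otherwise let $S$ be the tokens with unused rounded supply, and $S'$ the vertices with unfilled rounded demand. Both have measure at least $\gamma/2$. Let $z$ be the optimal multipliers of the link capacities. Strong duality gives $\langle z,u\rangle\le a'\le2$.

The supply and demand multipliers vanish on $S$ and $S'$. By dual feasibility, every path from $S$ to $S'$ has rounded length plus $z$-length at least $a'$. Rounding changed the length of a simple path by at most $\delta$, and paths through deleted links are longer than 2. This gives the first outcome. ∎

**Proof of Lemma 3.3.** Discard tokens of measure zero. Let $J$ be a sufficiently large multiple of $\log^2N$, and put $\gamma=1/(80J)$.

*Step 1: a random walk that mixes.* We maintain a Markov kernel $P$ on tokens with stationary law $\mu$. Initially it is the identity. Define vectors $r_x$ and a potential $\Phi$ by
$$r_x(x')=\frac{P(x,x')-\mu(x')}{\sqrt{\mu(x')}},\qquad\Phi=\sum_x\mu(x)\|r_x\|^2.$$
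Then $\sum_x\mu(x)r_x=0$, and initially $\Phi<N$.

In each of $J$ rounds, draw a standard Gaussian vector $g$ and compute $\psi_x=\langle r_x,g\rangle$ by applying the kernels of the earlier rounds. Split $\mu=(\mu^0+\mu^1)/2$ into two probability distributions, supported on the two sides of a median $\psi_*$ of $\psi$. Tokens at the median may be split.

Apply Lemma 5.1 to $(\mu^0,\nu)$ and to $(\mu^1,\nu)$. If either call gives a cut, return it; its sets have measure at least $1/(320J)$. Otherwise decompose both flows by (F2). Match the leftover supplies and demands greedily, and call these matches *fictitious paths*. We now have two distributions on paths, with start laws $\mu^0,\mu^1$ and common end law $\nu$. Each has fictitious mass at most $\gamma$.

Take their equal mixture. Define a kernel $\mathsf K$ as follows: from a token $x$, follow a path of the mixture conditioned to start at $x$, and then go backwards along a path conditioned to have the same end. This kernel is a contraction composed with its adjoint, so $0\preceq\mathsf K\preceq\mathrm{Id}$ on $L^2(\mu)$.

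Replace $P$ by $\mathsf KP$. The potential drops by at least
$$\langle r,(\mathrm{Id}-\mathsf K)r\rangle_\mu=\tfrac12\,\mathbb E\|r_x-r_{x'}\|^2,$$
where $(x,x')$ is a stationary step of $\mathsf K$. Since the two distributions have the same end law, with probability $1/2$ the step uses one path from each. Its ends then have laws $\mu^0$ and $\mu^1$ and lie on opposite sides of $\psi_*$. Therefore
$$\mathbb E(\psi_x-\psi_{x'})^2\ge\sum_x\mu(x)(\psi_x-\psi_*)^2\ge\sum_x\mu(x)\psi_x^2.$$

As a function of $g$, the last sum has mean $\Phi$ and second moment at most $3\Phi^2$. By the Paley–Zygmund inequality it is at least $\Phi/2$ with probability at least $1/12$. Except with probability $1/24$, all pairs of tokens satisfy $(\psi_x-\psi_{x'})^2\le O(\log N)\|r_x-r_{x'}\|^2$.

Thus $\Phi$ never increases, and each round multiplies it by $1-\Omega(1/\log N)$ with probability at least $1/24$. After $J$ rounds, $\Phi\le1/400$ with high probability. By Cauchy–Schwarz, the joint law of the two ends of a stationary $P$-walk is then within $1/40$ of $\mu\otimes\mu$ in total variation.

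*Step 2: two walks often meet.* A $P$-walk consists of $2J$ paths. Draw five independent tokens from $\mu$. For each of the ten pairs $(x,x')$ among them, independently accept the pair with probability $\min\{1,P(x,x')/\mu(x')\}$. If it is accepted, draw a $P$-walk conditioned on these ends.

The subprobability law of each resulting walk is at most the stationary law. A given pair is rejected or receives a fictitious path with probability at most $1/40+2J\gamma=1/20$. So with probability at least $1/2$ we get ten walks in the underlying planar graph, and by (F3) two of them that belong to disjoint pairs meet.

There are 15 choices of two disjoint pairs, and their walks are independent. Hence two independent stationary $P$-walks contain nonfictitious paths that meet with probability at least $1/30$.

*Step 3: cutting paths into pieces.* For each of the $2J$ flows, let $\varphi(v)$ be the greatest length of a path in its support that ends at $v$. This function is nondecreasing along the support. On any path of the flow,
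$$\ell(\text{part before }v)\le\varphi(v),\qquad\ell(\text{part after }v)\le a+3\delta-\varphi(v).\tag{4}$$
Put $b=\lfloor2/\delta\rfloor+1$. For $0\le k<b$, *piece $k$* of a path consists of its vertices with $k\delta\le\varphi(v)<(k+1)\delta$. It is a subpath, possibly empty. Pieces of fictitious paths are empty.

Let $\mathsf m$ choose one of the $2J$ path distributions uniformly, then a path from it, and then a uniform index $k$. Two independent stationary walks contain $(2Jb)^2$ pairs of pieces, and the average law of these pairs is $\mathsf m\otimes\mathsf m$. By Step 2, two independent pieces meet with probability at least $p_0=1/(120J^2b^2)$.

A query takes time $\tilde O(|H|)$ by (F2): for each flow and each $k$, sum along all paths the indicator of those vertices of the queried piece that have $k\delta\le\varphi<(k+1)\delta$.

*Step 4: the junction.* Apply Lemma 3.2 with $\xi=\zeta/(8b)$. In each of $A$ and $B$, keep only the piece index of largest measure. Both sets still have measure at least $\theta/b$. A random piece of $A$ now misses a random piece of $B$ with probability at most $3\xi b$. This statement is symmetric, so we may rename the sets to make the index $k$ of $A$ at most the index $k'$ of $B$.

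By Markov's inequality, at least half of $A$ misses at most a $6\xi b$ fraction of $B$. Estimate these fractions to within $\xi b$ by sampling, and keep the elements of $A$ with estimate at most $7\xi b$. Then $\mathsf m(A)\ge\theta/(2b)$, and every element of $A$ misses at most a $\zeta$ fraction of $B$. Discard any empty pieces of $B$. This only lowers the fractions missed, and leaves $\mathsf m(B)\ge\theta/(2b)$.

For a piece in $A$, the entry path is the part of its path up to the end of the piece. For a piece in $B$, the exit path is the part from the start of the piece. Their laws are $\mathsf m$ conditioned on $A$ and on $B$. Property 2 holds by construction. By (4), the two lengths add up to at most
$$(k+1)\delta+a+3\delta-k'\delta\le a+4\delta,$$
which is property 3.

Under $\mathsf m$, the whole path has start law $\mu$, end law $\nu$ and load at most $2u$. So property 1 holds with $M=\max\{320J,4b/\theta\}$. Loads of reweightings are computed by (F2), keeping for each flow the links on the appropriate side of the threshold on $\varphi$. ∎

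### 5.3 Proofs for Algorithms 1 and 2

**Proof of Lemma 3.4.**

*Deleted vertices.* If $w$ contributes to $\operatorname{ply}_h(v)$, apply Lemma 3.1 to shortest paths from $w^-$ to $v$ and from $v$ to $w^+$. It shows that $w$ and $v$ lie in a common box. So a vertex in no heavy box has ply at most $\gamma d(W)$. This remains true as lengths increase.

*Number of iterations.* Each pair lies in at most $\Delta_1$ boxes, so there are at most $\Delta_1^2/\gamma$ heavy boxes. They cover $Z$, and hence $|Z'|\ge\gamma|Z|/\Delta_1^2$. With distances under $\ell+z$, consider
$$\Pi=\sum_{w\in W}\sum_{v\in Z}d_w\Bigl[(2-\operatorname{dist}(w^-,v))_++(2-\operatorname{dist}(v,w^+))_+\Bigr]\le4d(W)|Z|.$$
This quantity never increases.

A cut in step 4 or 5 gives $S\subseteq W'$ and $S'\subseteq Z'$ with $\mu(S),\nu(S')\ge1/(M_1M_2)$. By (1), for every $(w,v)\in S\times S'$ one of the two distances grows from at most $a_i\le7/4$ to at least $a_i+\delta$. So $\Pi$ drops by at least
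$$\frac{\delta\gamma^2}{\Delta_1^3M_1^2M_2^2}\,d(W)|Z|,$$
which is at least $\Pi$ divided by a moderate number.

Whenever step 3 is reached, $\Pi\ge\frac14\min_wd_w$ by (1). The number of iterations is therefore at most a moderate number $T$ that does not depend on $K$. Put $K=2T/\gamma$. Each cut adds at most $2d(W)/K$ to $\langle z,\bar f\rangle$. This proves the running time and the second outcome.

*Combining the junctions.* Let $\mu_2\le M_2\mu_1$ and $\nu_2\le M_2\nu_1$ be the start and end laws of the second junction. Draw $w\sim\mu_2$ and $v\sim\nu_2$ independently. Then draw independently:

- an entry path $p_1$ of the first junction, conditioned on its token being $w$;
- an exit path $p_2$ of the first junction, conditioned on its end being $v$;
- an exit path $p_3$ of the second junction, conditioned on its end being $v$;
- an entry path $p_4$ of the second junction, conditioned on its token being $w$.

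The pair $(p_2,p_3)$ is independent of $(w,p_1,p_4)$. The law of $p_2$ is at most $M_2$ times the first exit law, and $p_3$ has the second exit law. So, given any $(w,p_1,p_4)$, with probability at least $1-2\delta$ the path $p_1$ meets $p_2$ and $p_3$ meets $p_4$. In that event the four paths, taken in their original orientation, contain a walk from $w^-$ through $v$ to $w^+$. They therefore contain a path of $P_w$.

Let $\hat f$ be the sum of the loads of $p_1,\dots,p_4$. These are loads of reweightings, so they can be computed. We have shown that $\hat f$ carries $(1-2\delta)\mu_2$. Also
$$\hat f\le4M_1M_2u,\qquad\langle\ell,\hat f\rangle\le a_1+a_2+8\delta\le h+10\delta.$$
Return $(f,\lambda)=\frac{d(W')}{M_1M_2}\bigl(\hat f,(1-2\delta)\mu_2\bigr)$. Then $f\le4K\bar f$, $\lambda\le d$, and $|\lambda|\ge\gamma d(W)/(2\Delta_1M_1M_2)$. Finally, $(h+10\delta)/(1-2\delta)\le h+15\delta$. ∎

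**Proof of Lemma 3.5.** We have $I=O(\log N)$. In each phase, every vertex, link and pair takes part in at most $\Delta$ runs of Algorithm 1. This gives the running time.

If step 3 returns a flow, its length per unit of demand is at most $h_0+15\delta=1+\eta$. The other bounds in the first outcome follow from Lemma 3.4, after multiplying its $\kappa$ by $\Delta I/\eta$.

Otherwise each phase adds at most $\eta d(W)/I$ to $d(W_0)$, and at most $\gamma\Delta d(W)=\eta d(W)/I$ to $\langle z,\bar f\rangle$. We claim that after phase $i$, for the pairs $W\setminus W_0$ and the lengths $y+z$,
$$\operatorname{ply}_{h_i}(v)\le2^{-i}d(W)\quad\text{for all }v\in V.\tag{5}$$
This is trivial for $i=0$.

At the start of phase $i$, every pair in $W_c$ contributes to $\operatorname{ply}_{h_{i-1}}(m_c)$. Hence $d(W_c)\le2^{1-i}d(W)$.

Suppose that after the phase a pair $w\notin W_0$ has a walk through $v$ of length at most $h_i$. The walk was no longer at the start of the phase. By Lemma 3.1 it lies in a region $U_c$ with $w\in W_c$. Since $w\notin W_0$, the run for $c$ returned lengths, and these were added to $z$. By Lemma 3.4, the pairs of $W_c$ that have such a walk in $U_c$ have total demand at most $\gamma d(W_c)$. Sum over the at most $\Delta$ regions containing $v$. Since $\gamma\Delta\le1/2$, we get (5).

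For $i=I$, the bound in (5) is below every demand, and $h_I=1$. A pair $w\notin W_0$ with $T_w(y+z)\le1$ would violate (5) at $v=w^-$. ∎

### 5.4 Proofs for equilibria

**Proof of Lemma 3.6.** Suppose step 5 is reached, and put $z=\sum_hhz^h$. The ignored pairs have $\pi$-mass at most $2\eta$. By Lemma 3.5 and $\eta\le1/24$,
$$\sum_wd_wT_w(y+z)-\langle z,\bar f\rangle\ge(1-2\eta)\sum_hh\,d(W_h)\ge(1-2\eta)^2(1+6\eta)\ge1+\eta.$$
The returned $t$ satisfies $t\ge\bar t$. Since $\sum_e\omega_e=1-\omega_0$,
$$-Q(t)\ge\frac{B}{\omega_0+\eta}\bigl(1+\eta-(1-\omega_0)\bigr)=B.$$

Now consider step 4, and put $g=\sum_w\pi_w\lambda_w/d_w\le1$. Lemma 3.5 and the definition of the groups give
$$g\ge\frac{\eta}{2R\kappa},\qquad\langle y,f\rangle\le(1+\eta)^2(1+6\eta)g\le(1+9\eta)g.$$
In particular, $\Psi(f)/B\le2/\eta$. With the step size $s=\eta^2/(2\kappa)$, each of $\Psi(F)/B$, $F_e/\bar f_e$ and $\Lambda_w/d_w$ therefore grows by at most $\eta$.

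Put $U=\ln\bigl(\exp(\Psi(F)/B)+\sum_e\exp(F_e/\bar f_e)\bigr)$. For $0\le x\le\eta$ we have $e^x\le1+(1+\eta)x$ and $e^{-x}\le1-(1-\eta)x$. So $U$ grows by at most $(1+\eta)s\langle y,f\rangle$, and $L$ grows by at least $(1-\eta)sg$. Since $R=O(\eta^{-1}\log N)$, the number of iterations is moderate.

The growth of $U$ is at most $1+12\eta$ times that of $L$. Initially $U\le\ln N$ and $L\ge-\ln N$. At termination, therefore,
$$U\le\ln N+(1+12\eta)(L+\ln N)\le(1+15\eta)L.$$
Finally, $F$ carries $\Lambda\ge Ld$, while $F\le U\bar f$ and $\Psi(F)\le UB$. ∎

**Proof of Theorem 3.7.** Put $\eta=\varepsilon/24$. The times $t=\bar t$ satisfy $-Q(t)\ge B$ for $B=\min_wd_w\cdot\min_e\bar t_e$. For $B=2\langle\bar t,\bar f\rangle$, Algorithm 3 must return a flow, by feasibility and weak duality. Bisect on a logarithmic scale until we have times for one budget and a flow for a budget at most $1+\eta$ times larger. Since $(1+15\eta)(1+\eta)\le1+\varepsilon$, this gives (2).

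For (3), apply (2) with the capacities $\bar f/(1+\varepsilon)$. It gives $f\le\bar f$ and
$$\Psi(f)\le(1+\varepsilon)\sum_wd_wT_w(t)-\langle t-\bar t,\bar f\rangle,$$
which is the upper bound in (3). The lower bound is weak duality.

For concurrent flow, take $\bar t\equiv1$ and $B=2\langle\bar t,\bar f\rangle$. Given a multiple of $d$, Algorithm 3 either carries it within $(1+15\eta)\bar f$ or proves it infeasible. Bisect over the multiple, which lies between $N^{-O(1)}$ and $N^{O(1)}$, and divide the last flow found by $1+15\eta$. ∎

**Proof of Theorem 3.8.** Define $s_j\ge0$ by $1+\rho s_j^q=(1+\varepsilon)^j$. Let $n$ be the least index with $s_n\bar f_e\ge d(OD)$ for all $e$. Then $n=O(\varepsilon^{-1}\log N)$.

Replace each link $e$ by $n$ parallel links, with free flow times and capacities
$$c_e^j=(1+\varepsilon)^j\bar t_e,\qquad u_e^j=(s_j-s_{j-1})\bar f_e\qquad(1\le j\le n).$$
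This is a feasible planar instance of the stable dynamics model. Let $\tilde\sigma_e(x)$ be the least cost of sending $x$ over the copies of $e$. On $[0,s_n\bar f_e]$ we have $\sigma_e\le\tilde\sigma_e\le(1+\varepsilon)\sigma_e$. Apply (2) to this instance. Denote the resulting flows by $f_e^j$, the times by $t_e^j$, and the value of $-Q$ at these times by $D$.

The vector $f_e=\sum_jf_e^j$ carries $d$. By (2), $\sum_e\tilde\sigma_e(f_e/(1+\varepsilon))\le D$. Hence the Beckmann objective satisfies
$$\Psi(f)\le(1+\varepsilon)^{q+1}D.$$

For the dual, first put $t'_e=\min_jt_e^j$. Then
$$\sum_wd_wT_w(t')-\sum_{e,j}(t'_e-c_e^j)_+u_e^j\ge D.\tag{6}$$
If $t'_e>c_e^n$, lower it to $c_e^n$. The first sum decreases at rate at most $d(OD)$, and the second at rate $s_n\bar f_e$. So (6) is preserved.

Put $t=t'/(1+\varepsilon)$. Since $t'_e\ge c_e^1$, we have $t\ge\bar t$. The supremum defining $\sigma_e^*(t_e)$ is attained at some $x\le s_n\bar f_e$. Thus
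$$(1+\varepsilon)\sigma_e^*(t_e)=t'_ex-(1+\varepsilon)\sigma_e(x)\le t'_ex-\tilde\sigma_e(x)\le\sum_j(t'_e-c_e^j)_+u_e^j.$$
By (6), the Beckmann dual satisfies $-Q(t)\ge D/(1+\varepsilon)$. Together with $-Q(t)\le\Psi(f^*)$, this gives
$$\Psi(f)+Q(t)\le\bigl((1+\varepsilon)^{q+2}-1\bigr)\Psi(f^*).$$
Rescaling $\varepsilon$ by a constant completes the proof. ∎
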